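\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{proposition}{\sc Proposition}
\newtheorem{coro}{\sc Corollary}
\newenvironment{proof}{\par \sc Proof.\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}

\begin{document}

\title{Tree-Like Nash Equilibria in the Network Creation Game:\\
The Price of Anarchy Is Linear in the Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the network creation game, each of $n$ players buys incident edges at price
$\alpha$ and also pays the sum of its distances to the other players. A Nash
equilibrium that is a tree costs at most five times the optimum, whereas no
constant bound holds for general equilibria. We determine how the bound for
trees deteriorates as equilibria become less tree-like. Taking the worst case
over all $n$ and $\alpha$, the price of anarchy of equilibria of treewidth at
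most $t$ is $\Theta(t)$. For equilibria without a $K_h$ minor it is $O(h^2)$
and $\Omega(h)$. In particular, planar equilibria are within a constant factor
of the optimum at every edge price. For the lower bounds we construct strict
equilibria with $\alpha=c_0n$, for an absolute constant $c_0>0$, whose average
distance is proportional to their treewidth.
\end{abstract}

\section{Introduction}

The network creation game of Fabrikant et al.\ \cite{FLMPS} describes a network
that is built by its own nodes. Each player $u$ of a set $V$ of $n\geq2$ players
chooses a set $s_u\subseteq V\setminus\{u\}$ and buys an edge to every member of
$s_u$. The bought edges form an undirected graph $G$, and $u$ pays
\[
  c_u=\alpha|s_u|+\sum_{x\in V}d(u,x),
\]
where $\alpha>0$ is the edge price and $d$ is the distance in $G$. The strategies
form a \emph{Nash equilibrium} if no player can lower its cost by changing its
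own set, and a \emph{strict} one if every such change raises the cost. We then
call $G$ an equilibrium as well. Let $c(G)=\sum_uc_u$, and let $G^*$ minimize
this social cost for the given $n$ and $\alpha$. The \emph{price of anarchy} is
the largest ratio $c(G)/c(G^*)$ of an equilibrium.

Much of the work on this ratio starts from the fact that it is at most $5$ for
equilibria that are trees \cite{FLMPS}. All equilibria were shown to be trees
for $\alpha\geq12n\lceil\log n\rceil$ \cite{AEEMR}, for $\alpha>273n$ \cite{MS},
and, by Mamageishvili, Mihal\'ak and M\"uller \cite{MMM}, for $\alpha\geq65n$.
Later improvements include $\alpha>4n-13$ \cite{BL} and $\alpha>2n$ \cite{DV}.
The \emph{tree conjecture} puts the threshold at $n$, since cycles occur at
$\alpha=n-3$ \cite{MMM}. For fixed $\varepsilon>0$, the price of anarchy is
constant if $\alpha<n^{1-\varepsilon}$ \cite{DHMZ} or $\alpha>(1+\varepsilon)n$
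\cite{AM}. In between it is at most $2^{O(\sqrt{\log n})}$ \cite{DHMZ}, and
Alimi, Bil\`o, Gawendowicz and Lenzner \cite{ABGL} recently showed that it can be
$\Omega(\sqrt{\log n/\log\log n})$.

Thus, for $\alpha<n$, cycles can occur and equilibria can be expensive. This
raises the question of how far from a tree an expensive equilibrium has to be. A
first structural step beyond trees was taken in \cite{MMM}: if an equilibrium has
exactly one cycle, then this cycle has length at most five. We are not aware of
an earlier constant bound, valid at all prices, even for planar equilibria.

In this paper we answer the question for treewidth. We show that, for every
$\alpha$, an equilibrium of treewidth at most $t$ costs $O(t)\cdot c(G^*)$, and
an equilibrium without a $K_h$ minor costs $O(h^2)\cdot c(G^*)$. So the constant
bound for trees extends to every proper minor-closed class. We then construct,
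for all large $t$, strict equilibria of treewidth at most $t$ that cost
$\Omega(t)\cdot c(G^*)$. The bound for treewidth is therefore tight. For minors a
gap between $h$ and $h^2$ remains, and we do not settle the tree conjecture.

Our equilibria have $\alpha=c_0n$ for a constant $1/27<c_0<1/26$, and
$n=2^{O(t)}$. As a by-product, the price of anarchy at this price is
$\Omega(\log n)$ for infinitely many $n$. Schlegel \cite{S} asked whether it can
be unbounded at a linear price; the examples of \cite{ABGL} have $\alpha=o(n)$.

The upper bounds combine a pigeonhole argument for buying one edge, in the spirit
of \cite{DHMZ}, with a decomposition of minor-free graphs that goes back to
Andreae \cite{A}; see also \cite{HOQRS}. The construction makes almost all
distances nearly equal, as in \cite{LLM,ABGL}. We check deviations by crediting
each bought edge with the destinations that only this edge serves. This, and the
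use of incoming edges to make replacements less valuable, also appear in
\cite{ABGL}. The underlying graph is different: it is organized by a stack, which
keeps its treewidth small.

\section{Preliminaries}

We write $y^+=\max\{y,0\}$. Every equilibrium is connected, and we denote its
diameter by $D$. A \emph{tree decomposition} of $G$ assigns a \emph{bag} of
vertices to every node of a tree, so that every edge lies in a bag and the bags
containing any given vertex form a non-empty subtree. The \emph{treewidth} is the
least $t$ for which bags of size at most $t+1$ suffice. A $K_h$ \emph{minor}
consists of $h$ disjoint, connected, pairwise adjacent vertex sets. A graph of
treewidth at most $h-2$ has no $K_h$ minor.

We use two results on the game without proof.

\begin{proposition}[\cite{FLMPS,DV}]\label{prop:known}
An equilibrium $G$ that is a tree satisfies $c(G)\leq5c(G^*)$. For $\alpha>2n$,
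every equilibrium is a tree.
\end{proposition}

Any linear threshold, such as that of \cite{MMM}, would serve equally well. Since
a player $u$ does not profit from buying one more edge, to a vertex $z$, every
equilibrium satisfies
\begin{equation}\label{eq:add}
  \sum_{x\in V}\bigl(d(u,x)-d(z,x)-1\bigr)^+\leq\alpha
  \qquad\text{for all }u,z\in V.
\end{equation}
The next lemma is standard (see \cite{AEEMR,DHMZ}).

\begin{lemma}\label{lem:cost}
Every equilibrium satisfies $c(G)\leq2(D+1)\,c(G^*)$.
\end{lemma}

\begin{proof}
Take a breadth-first-search (BFS) tree with root $r$, and let $t_u$ be the number
of children of $u$. Player $u$ can restrict its purchases to edges to its children
and, if $u\neq r$, an edge to $r$. All vertices then remain within distance $D$
of $r$. Hence $c_u\leq\alpha(t_u+1)+(D+1)n$, and $c(G)\leq2\alpha n+(D+1)n^2$. On
the other hand, $c(G^*)\geq(\alpha+n)(n-1)$.
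\end{proof}

\section{Bounds on the cost of tree-like equilibria}

Call an ordering of $V$ \emph{$q$-guarded} if the following holds for every
initial segment $S$ and every component $U$ of $G-S$: the neighbors of $U$ in $S$
are covered by at most $q$ paths in $G[S]$, and each of these paths $R$ is a
shortest path in $G[U\cup V(R)]$. A single vertex counts as a path.

\begin{lemma}\label{lem:order}
A connected graph of treewidth at most $t$ has a $(t+1)$-guarded ordering. A
connected graph without a $K_h$ minor has an $h^2$-guarded ordering.
\end{lemma}

\begin{proof}
For the first claim, root a tree decomposition and order the vertices by
increasing depth of their topmost bags. The bags meeting $U$ form a subtree; let
$X$ be its topmost bag. A neighbor of $U$ in $S$ lies in a bag of this subtree,
and its own topmost bag is no deeper than $X$. So it lies in $X$.

For the second claim we follow \cite{A,HOQRS}. We choose disjoint connected sets,
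called pieces, one after another. We maintain that the pieces adjacent to any
component $Y$ of the remaining graph are pairwise adjacent. Together with $Y$
they form a complete minor, so there are at most $h-2$ of them. To choose the next
piece, take such a component $Y$ and a BFS tree of $G[Y]$. For every piece adjacent
to $Y$, take a tree path from the root to a neighbor of that piece. The new piece
consists of the root and these paths. This preserves the invariant. Append the
vertices of the new piece to the ordering by increasing depth.

For any initial segment $S$, a component $U$ of $G-S$ is adjacent to at most
$h-2$ finished pieces and one unfinished piece. Each of them is a union of at most
$h$ paths. These are shortest paths in the component in which the piece was
chosen, and that component contains $U$.
\end{proof}

\begin{lemma}\label{lem:diam}
An equilibrium with a $q$-guarded ordering, $q\geq1$, satisfies $D<40k_0$, where
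$k_0=3+\lceil64q\alpha/n\rceil$.
\end{lemma}

\begin{proof}
Assume that $D\geq40k_0$. For a non-empty initial segment $S$, let
$f(S)=\max_ud(u,S)$. This value starts at $D/2$ or more, and ends at $0$. Adding
one vertex to $S$ leaves it at least $\lfloor f(S)/3\rfloor$. Indeed, take $u$
with $d(u,S)=f(S)$, and take $u'$ at distance $\lfloor f(S)/3\rfloor$ from $S$ on
a shortest path from $u$ to $S$. The added vertex is at distance at least
$\lfloor f(S)/3\rfloor$ from one of $u,u'$.

The last initial segment $S$ with $f(S)\geq k_0$ therefore has
$k:=f(S)<3k_0$. Fix $u$ with $d(u,S)=k$, and let $U$ be its component in $G-S$.
At least $n/2$ vertices $x$ satisfy $d(u,x)\geq3k$. Otherwise a vertex at distance
at least $D/2$ from $u$ would save at least $(D/2-6k-1)n/2>\alpha$ by buying an
edge to $u$.

For each such $x$, follow a shortest path from $u$ to $x$ for $3k$ steps. If it
meets $S$, let $b(x)$ be the first vertex of $S$ on it. If not, continue from the
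vertex reached to a nearest vertex $b(x)$ of $S$, which takes at most $k$ steps.
In both cases
\[
  d(b(x),x)\leq d(u,x)-k,
\]
and $b(x)$ is joined to $u$ by a walk of length at most $4k$ whose other vertices
lie in $U$.

Each $b(x)$ lies on one of the $q$ paths that cover the neighbors of $U$. On any
one of these paths, the vertices $b(x)$ lie in a subpath of length at most $8k$.
Split this subpath into at most $16$ segments of length at most $k/2$. Some segment
contains $b(x)$ for at least $n/(32q)$ vertices $x$. A vertex $z$ of this segment
satisfies $d(z,x)\leq d(u,x)-k/2$ for all of them. By (\ref{eq:add}), we get
$(k/2-1)n/(32q)\leq\alpha$, which contradicts $k\geq k_0$.
\end{proof}

We apply Lemmas \ref{lem:cost}--\ref{lem:diam} for $\alpha\leq2n$, and
Proposition~\ref{prop:known} for $\alpha>2n$.

\begin{theorem}\label{thm:upper}
Let $G$ be an equilibrium, for any $n$ and $\alpha$. If $G$ has treewidth at most
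$t$, then $c(G)=O(t)\cdot c(G^*)$. If $G$ has no $K_h$ minor, then
$c(G)=O(h^2)\cdot c(G^*)$. The implied constants are absolute.
\end{theorem}

The same proof extends, up to the value of the constant, the bound of \cite{MMM}
for equilibria with one cycle.

\begin{coro}
A non-tree equilibrium has diameter and girth $O(t)$ if its treewidth is at most
$t$, and $O(h^2)$ if it has no $K_h$ minor.
\end{coro}

\section{Small treewidth and expensive equilibria}

We now show that the linear dependence on $t$ is necessary. Almost all players of
our equilibrium are leaves attached to $M=\Theta(\rho)$ \emph{portals}, where
$\rho$ is a parameter. So a player essentially cares only about its distances to
the portals. A \emph{hub} is at distance $2\rho+3$ from most portals, and one or
two steps closer to a random set of them. Hubs are joined by triangles of
\emph{brokers}. The random sets of the neighbors of a broker are almost disjoint,
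while any other useful neighbor would duplicate part of what the broker already
has. This makes the purchases of the broker optimal. The main task is to realize
the prescribed distances with treewidth $O(M)$ and without unwanted shortcuts.

Lemma~\ref{lem:random} provides an absolute constant $0<\kappa<1$ that works for
every $0<\varepsilon<1/100$. We put
\[
  \varepsilon=\frac{\kappa}{100},\qquad P=\frac{28}{1-\varepsilon},\qquad
  \beta=\frac{P-3}{162},\qquad\alpha^*=28-\frac{\varepsilon}{2},
\]
so that $0.15<\beta<0.16$. Let $\gamma>0$ be a constant that is sufficiently small
compared to $\varepsilon$. The constants hidden in $O(\gamma)$ are absolute. Let
$B=F=\lceil1/\gamma\rceil$, let $L\geq1/\gamma$ be a sufficiently large integer
constant, and let $M=3L\rho$. The integer $\rho$ is sufficiently large; in
particular, $\rho\geq2\log_BM+3$.

The elements of $J=\{0,\ldots,M-1\}$ are called \emph{classes}. We split $J$ into
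three \emph{regions} of equal size. For a function $f$ on $J$ we write
\[
  \mu(f)=\frac{729}{M}\sum_{i\in J}f(i),
\]
and we identify a set of classes with its indicator function.

\paragraph{Stations.}
Write a class $j$ in base $B$ as $j_0j_1j_2\ldots$, with the least significant
digit first and padded with zeros. Let $j[m]$ be the word formed by the first $m$
digits. For a word $w$ and a class $i$, let $\mathrm{lcp}(w,i)$ be the length of
their longest common prefix, and put
\[
  s(w,i)=2\,\mathrm{lcp}(w,i)-|w|.
\]
Appending a digit to $w$ changes $s(w,i)$ by exactly one. By the choice of $\rho$,
\begin{equation}\label{eq:long}
  s(j[m],i)\leq-1\qquad\text{if }i\neq j\text{ and }m\geq\rho-2.
\end{equation}

A \emph{stack} is a sequence $\sigma=(w_1,\ldots,w_r)$, $r\geq0$, of non-empty
words over $\{0,\ldots,B-1\}$ of total length $|\sigma|\leq\rho-1$. A
\emph{station} is a tuple $a=(\sigma,j,c,c')$ of a stack, a class $j$ called its
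\emph{destination}, and two digits. Its \emph{pending word} is
$w_*=j[\rho-1-|\sigma|]$. It is an \emph{end station} if $\sigma$ is empty. The
following arcs leave $a$; loops are allowed.
\begin{itemize}
\item If $\sigma$ is non-empty, a \emph{forward arc} leads to $(\sigma',j,c'',c)$.
  Here $c''$ is the last digit of $w_r$, and $\sigma'$ arises by deleting this
  digit, and also the word $w_r$ if it becomes empty.
\item For every class $k$, a \emph{turn arc} leads to $(\sigma',k,j_0,c)$. Here
  $\sigma'=(w_1,\ldots,w_r,w_*)$, or $\sigma'=\sigma$ if $w_*$ is empty. In both
  cases $|\sigma'|=\rho-1$.
\end{itemize}
From any station, one turn arc and $\rho-1$ forward arcs thus lead to an end
station with any chosen destination. A station that is not an end station is
\emph{near $j$} if an arc, in either direction, joins it to an end station with
destination $j$. There is at most one such $j$: either $|\sigma|=1$ and $j$ is the
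destination, or $\sigma=(j[\rho-1])$.

To control shortcuts, we associate the following \emph{terms} with a station $a$
and a class $i$:
\begin{itemize}
\item the \emph{destination term} $\rho-|\sigma|+1$, present only if $i=j$;
\item the \emph{word terms} $s(w_m,i)+1-(r-m)$, for $1\leq m\leq r$;
\item the \emph{pending term} $s(w_*,i)$;
\item the \emph{memory term} $1$, present only if $i_0=c$.
\end{itemize}
Let $\delta_a(i)$ be the maximum of $0$ and all these terms.

\begin{lemma}\label{lem:delta}
Every station $a$ satisfies $\mu(\delta_a)=O(\gamma)$.
\end{lemma}

\begin{proof}
The fraction of classes with $\mathrm{lcp}(w,i)\geq l$ is at most $B^{-l}+1/M$.
We have $s(w,i)\leq\mathrm{lcp}(w,i)$, and $s(w,i)\leq-1$ if $w$ is non-empty and
$\mathrm{lcp}(w,i)=0$. So the positive part of the term of $w_m$ is at most twice
the number of integers $l$ with $\max\{1,r-m\}\leq l\leq\mathrm{lcp}(w_m,i)$.
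Averaging over $i$ and summing over $m$ gives $O(1/B+|\sigma|/M)$. The positive
parts of the other three terms have average $O(1/B+\rho/M)$.
\end{proof}

\paragraph{Hubs and their marks.}
For each region, every station carries one \emph{small group} and, unless it is an
end station, one \emph{large group}. A group is a copy of $\mathbb F_9^F$, and its
points are the hubs. A \emph{line} in direction $e$ consists of nine points that
differ only in coordinate $e$.

We make the following random choices, independently unless a dependence is stated.
Every unordered pair of distinct classes is \emph{close} with probability $1/27$,
and a close pair is \emph{quiet} with probability $8/9$. Only close pairs are
quiet, and no class is close to itself. Every group gets a \emph{type} in
$\{0,1,2\}$ for every class $i$. The type is $0$ if $i$ is outside the region of
the group. Inside the region it is chosen as follows.
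\begin{itemize}
\item A small group at an end station with destination $j$ has type $2$ if
  $\{i,j\}$ is close, and type $1$ otherwise. Any other small group has type $2$
  with probability $1/27$, and type $1$ otherwise.
\item A large group has type $2$ with probability $\beta$, type $1$ with
  probability $28/27-2\beta$, and type $0$ otherwise. If its station is near $j$,
  we couple this choice with the pair $\{i,j\}$. The type is then $0$ if the pair
  is quiet, and otherwise the two probabilities are divided by $235/243$. This is
  possible because $28/27-\beta<235/243$.
\end{itemize}
For every group and every class $i$, we also choose a uniform \emph{special
direction} $e\in\{1,\ldots,F\}$ and a function $f(x)=m_0+\sum_{l=1}^Fm_lx_l$. Here
$m_0$ is uniform in $\mathbb F_9$, $m_e=0$, and the other coefficients are uniform
non-zero elements. The \emph{mark} $g_v(i)$ of a hub $v$ of the group is the type
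if $f(v)=0$, and $0$ otherwise. Marks are constant on lines in the special
direction. Every other line contains exactly one zero of $f$.

\paragraph{The strategies.}
Partition $\mathbb F_9$ into sets $K_0,K_1,K_2$ of size three with $0\in K_0$, and
fix $\xi\notin K_0$. For a point $x$, let $\omega(x)\in\{0,1,2\}$ be the number of
indices $l\in\{2,3\}$ with $x_l\notin K_0$. Let $\ell_0,\ell_1,\ell_2$ be the lines
in direction $1$ with $x_4=\cdots=x_F=0$ and with $(x_2,x_3)$ equal to $(0,0)$,
$(\xi,0)$, $(\xi,\xi)$, respectively. Then $\omega=m$ on $\ell_m$.

Three groups are \emph{admissible} if they belong to different regions and exactly
one of them is small. A \emph{gadget} is given by one line in each of three
admissible groups. It has three new vertices, the brokers $u_0,u_1,u_2$. Broker
$u_m$ buys an edge to $u_{m+1}$, with indices modulo $3$. On each of the three
lines, it also buys edges to the three hubs whose varying coordinate lies in
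$K_m$. We install the following gadgets, using each triple of lines at most once.
\begin{itemize}
\item For every forward arc, take every admissible triple of groups at its two
  stations that uses both stations. For every line $\ell$ of $\mathbb F_9^F$,
  install the gadget on the three copies of $\ell$.
\item Let $a\to a'$ be the turn arc for a class $k$, and take a group at $a$.
  Complete it to an admissible triple by two groups at $a'$. For every line $\ell$
  of the first group in its special direction for $k$, let $g$ be the mark of
  $\ell$ for $k$. Install the gadget on $\ell$ and the two copies of $\ell_{2-g}$.

  There is one exception. We \emph{omit} this gadget if $a$ is an end station with
  destination $j$, the pair $\{j,k\}$ is quiet, $k$ is outside the region of the
  first group, and $\ell$ meets $\ell_0$.
\end{itemize}
For every class $j$ we add a portal $p_j$. Its \emph{gates} are the hubs on the
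copies of $\ell_0$ at end stations with destination $j$. Every gate buys an edge
to its portal. Let $n_0$ be the number of vertices so far. Every portal buys edges
to $N=\lceil\rho n_0/\gamma\rceil$ new leaves. No other edge is bought. This
defines a graph $G$ on $n=NM+n_0$ vertices, and we set $\alpha=\alpha^*n/729$.

\begin{lemma}\label{lem:width}
The graph $G$ has treewidth $O(\rho)$, and $n=2^{O(\rho)}$.
\end{lemma}

\begin{proof}
The stacks form a tree in which the parent of a stack arises by deleting its last
digit. Put into the bag of $\sigma$ all portals, and all hubs whose stack is
$\sigma$, the parent of $\sigma$, or $\sigma$ without its last word. A hub with
stack $\tau$ then occurs at $\tau$, at the children of $\tau$, and at the stacks
that extend $\tau$ by one word. These stacks form a subtree. The hubs of any gadget
share a bag, so we can attach a new bag containing the $30$ vertices of that
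gadget. Leaves get bags of size two. Each stack has $MB^2$ stations with at most
$6\cdot9^F$ hubs each, so all bags have size $O(M)=O(\rho)$.

There are at most $(2B)^\rho$ stacks. Hence the numbers of hubs, gadgets and leaves
are all $2^{O(\rho)}$.
\end{proof}

We extend the marks to all vertices. For a broker $u$, put $g_u(i)=1$ if one of its
nine hubs has mark $2$ for $i$. For a portal, put $g_{p_j}(i)=1$ if $\{i,j\}$ is
close. All remaining marks, including those of leaves, are $0$. For a gate $y$ of
$p_j$, let $Q_y$ be the set of classes $i$ outside the region of $y$ for which
$\{i,j\}$ is quiet.

\begin{lemma}\label{lem:random}
There is an absolute constant $0<\kappa<1$ and an outcome of the random choices
for which the following hold, each up to an additive error $O(\gamma)$.
\begin{enumerate}
\item[(a)] For every group and direction $e$, the classes with special direction
  $e$ have measure $0$.
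\item[(b)] A hub $v$ has $\mu(g_v)=28$ and $1\leq\mu(g_v=2)\leq5$. A broker $u$
  has $\mu(g_u)=P$. A portal $p$ has $\mu(g_p)=27$.
\item[(c)] Let $v$ be a hub, and let $z$ be a portal or a broker whose gadget does
  not contain $v$. Then $\mu(g_v=2,\ g_z=1)\geq\kappa$.
\item[(d)] A gate $y$ of a portal $p$ has $\mu(Q_y)=16$, and
  $\mu(g_z\cdot Q_y)\leq6$ for every vertex $z\neq p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix at most six groups and two classes. For each class $i$, record its region, the
choices of these groups for $i$, and the status of the pairs that $i$ forms with
the two classes. Set aside the two classes and the at most six classes to which the
groups are coupled. The records of all other classes are independent, and the
number of possible records depends only on $\gamma$. By Hoeffding's inequality,
their empirical distribution is within total variation distance $\gamma$ of its
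expectation, except with probability $e^{-\Omega(M)}$. The constant in this
exponent depends only on $\gamma$. The number of choices of groups and classes is
$e^{O(\rho\log B+\log M)}$. For large $L$ and $\rho$, one outcome therefore works
for all choices. This covers all possible gadgets, whether installed or not, so it
remains to compute expectations for fixed lines.

Part (a) holds since $1/F\leq\gamma$. A given hub is a zero of $f$ with probability
$1/9$, independently of all types and pairs. Inside its region, every group has
expected type $28/27$. Thus $\mu(g_v)$ has expectation
$729\cdot\frac13\cdot\frac19\cdot\frac{28}{27}=28$. Similarly, $\mu(g_v=2)$ has
expectation $1$ in a small group and $27\beta$ in a large one. By (a), these sets
are disjoint up to measure $O(\gamma)$ for the nine hubs of a broker, which gives
$3+162\beta=P$. For a portal we get $729/27=27$. This proves (b).

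For (c), let $i$ lie in the region of $v$. It suffices to bound the probability of
the event below by a positive absolute constant. Any two groups of this region,
equal or not, both have type $2$ with probability at least $243^{-2}\cdot27^{-2}$.
To see this, condition on the at most two pairs to which they are coupled being
close but not quiet. If $z=p_j$, apply this to the group of $v$ and a group at an
end station with destination $j$.

If $z$ is a broker, consider its three hubs in this region. If they are not in the
group of $v$, then the two functions $f$ are independent, and we are done.
Otherwise $v$ is not on their line, so one of them, $v'$, differs from $v$ in at
least two coordinates. With probability $1-2/F$, neither of two such coordinates
is special. A sum of two independent uniform non-zero elements of $\mathbb F_9$
takes every value with probability at least $7/64$. Hence $f(v)=f(v')=0$ with
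probability at least $\frac19\cdot\frac7{64}(1-2/F)$. This proves (c).

For (d), the expectation of $\mu(Q_y)$ is $729\cdot\frac23\cdot\frac8{243}=16$.
Given that $i\in Q_y$, the expected mark of a hub is at most $2/9$, that of a broker
is at most $1/3$, and that of another portal is $1/27$.
\end{proof}

We fix such an outcome and define the \emph{level} of a vertex $z$ for a class $i$
by
\[
  \lambda_z(i)=d(z,p_i)-(2\rho+3).
\]
The next two lemmas show that the marks describe the levels.

\begin{lemma}\label{lem:routes}
All levels are at most $4$. Every hub or portal $v$ satisfies
$\mu((\lambda_v+g_v)^+)=O(\gamma)$.
\end{lemma}

\begin{proof}
Consider a hub on $\ell_m$ in a large group at a station with destination $k$ and
$|\sigma|=\rho-1$. Follow the $\rho-1$ forward arcs, using large groups until the
end station is reached. Through a broker, each arc can be crossed in two steps
without changing the point. On the first arc we use a line in direction $2$ and
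also change $x_2$ to $0$. This takes one extra step, between two brokers, if
$x_2\notin K_0$, and no extra step otherwise. On the second arc we do the same with
$x_3$. We arrive at a gate, so the hub is within distance $2(\rho-1)+m+1$ of $p_k$.

Now let $v$ be any hub and $k$ any class. Unless it was omitted, the turn gadget
for $k$ through $v$ leads in two steps to a hub as above with $m=2-g_v(k)$. Hence
\begin{equation}\label{eq:route}
  \lambda_v(k)\leq-g_v(k).
\end{equation}
Omissions concern only hubs at end stations. Each of these is within distance two
of a hub at a station that is not an end station. So all hubs have levels at most
$2$, and all vertices have levels at most $4$.

For a hub that is not a gate, an omission requires one particular special
direction. By Lemma~\ref{lem:random}(a), inequality (\ref{eq:route}) then holds
outside a set of measure $O(\gamma)$. For a portal $p_j$, fix an end station with
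destination $j$ and consider its group in the region of $k$. Unless the special
direction is $1$, one of its gates has mark $1+g_{p_j}(k)$, and
(\ref{eq:route}) holds for this gate. This gives
$\lambda_{p_j}(k)\leq-g_{p_j}(k)$. Finally, a gate $y$ of $p_j$ can violate
(\ref{eq:route}) only on $Q_y$. There $g_y=0$, and
$\lambda_y\leq1+\lambda_{p_j}\leq0$ outside a set of measure $O(\gamma)$.
\end{proof}

\begin{lemma}\label{lem:potential}
\begin{enumerate}
\item[(a)] Every vertex $z$ satisfies $\mu((-g_z-\lambda_z)^+)=O(\gamma)$.
\item[(b)] Distinct portals are at distance at least $2\rho+2$.
\item[(c)] Let $y$ be a gate. For all $i\in Q_y$ outside a set of measure
  $O(\gamma)$, all brokers $u$ adjacent to $y$ have $\lambda_u(i)\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a class $i$. We define a function $\Phi$ on the vertices that changes by at
most one along every edge and has $\Phi(p_i)=-2\rho-3$. It follows that
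$\lambda_z(i)\geq\Phi(z)$ for all $z$.

Let $v$ be a hub with point $x$ at a station $(\sigma,j,c,c')$. We give an
\emph{offset} to each term of this station. The destination term has offset
$\omega(x)$. Call a term a \emph{bottom term} if it is the word term of a stack with
exactly one word, or the memory term of an end station. A bottom term has offset
$1$ if $x_2\in K_0$ and $\{i,j\}$ is not close. All other offsets are $0$. Put
\[
  \Phi(v)=\min\Bigl\{-g_v(i),\ \min_T\,(-2T+\text{offset of }T)\Bigr\},
\]
where $T$ runs over the terms. For a broker $u$, let $\Phi(u)$ be the minimum of
$\Phi(v)+1$ over its own hubs and of $\Phi(v)+2$ over the other hubs of its gadget.
Put $\Phi(p_j)=-g_{p_j}(i)$ for $j\neq i$. A leaf gets the value of its portal plus
one.

Consider first an edge between a gate $y$ and $p_j$. If $j=i$, then
$\Phi(y)=-2\rho-2$. If $j\neq i$, then by (\ref{eq:long}) only the mark and the
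memory term matter. So $-2\leq\Phi(y)\leq0$, and $\Phi(y)\geq-1$ if $\{i,j\}$ is
not close. In all cases $|\Phi(y)-\Phi(p_j)|\leq1$.

For the edges of a gadget, it suffices to show that any two of its hubs satisfy
\begin{equation}\label{eq:lip}
  \Phi(v')\leq\Phi(v)+
  \begin{cases}
    2&\text{if they belong to the same broker,}\\
    3&\text{otherwise.}
  \end{cases}
\end{equation}
Since $\Phi(v')\leq0$, we may assume that $\Phi(v)$ is attained by a term $T\geq2$.
If the two hubs are at the same station, we use the same term for $v'$; offsets
differ by at most two. So let them be at the two ends of the arc of the gadget.

Suppose that $T$ is the destination term at the head of a turn arc. Then $T=2$, and
$v$ lies on $\ell_{2-g}$ with $g=g_{v'}(i)$. Thus $\Phi(v)=-2-g$ and
$\Phi(v')\leq-g$, as required.

In every other case, we match $T$ with a term $T'\geq T-1$ at the station of $v'$.
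\begin{itemize}
\item A word that is present at both ends, possibly shortened, is matched with
  itself.
\item On a forward arc, the two destination terms are matched, and so are the two
  pending terms. If the word of $T$ disappears, then it is the single digit $i_0$
  and $T=2$. We match it with the memory term of the head.
\item On a turn arc with non-empty pending word, the pending term of the tail and
  the new word term are matched with each other. The destination term of the tail
  is also matched with the new word term, which is smaller by one.
\item On a turn arc with empty pending word, the destination term of the tail
  equals $2$. We match it with the memory term of the head.
\end{itemize}
This list is complete, because memory terms equal $1$ and an empty pending word has
term $0$.

If $T'\geq T$, or if $T'$ is neither a destination term nor a bottom term, then
$\Phi(v')\leq-2T+2\leq\Phi(v)+2$. When a stack passes between one and two words, the
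term of its first word is larger at the one-word end. Therefore only two cases
remain.

In the first case, the arc is a forward arc, and $T,T'$ are both destination terms
or both bottom terms. Their offsets are then the same function of the point. This
function is constant on the points of one broker and varies by at most one on the
line of the gadget, which gives (\ref{eq:lip}).

In the second case, the arc is the turn arc for some class $k$ from an end station
with destination $i$, and $T'$ is the bottom term of its head. If $\{i,k\}$ is
close, the offset of $T'$ is $0$. If not, all marks for $k$ at the end station are at
most $1$. Then $v'$ lies on $\ell_1$ or $\ell_2$, and the offset is again $0$. This
completes the proof of (\ref{eq:lip}).

Part (b) follows from $\Phi(p_j)\geq-1$ for $j\neq i$. A hub $v$ at a station $a$
has $\Phi(v)\geq-g_v(i)-2\delta_a(i)$. A broker $u$ on an arc $a\to a'$ has
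$\Phi(u)\geq-g_u(i)-2\delta_a(i)-2\delta_{a'}(i)$. For these vertices, (a) follows
from Lemma~\ref{lem:delta}. For a portal or a leaf, only its own class contributes,
and it contributes $O(\rho/M)=O(\gamma)$.

For (c), let $y$ be at the end station $(\emptyset,j,c,c')$. Take $i\in Q_y$ with
$i_0\notin\{c,c',j_0\}$; this excludes measure $O(\gamma)$. A gadget containing $y$
uses the small group of $y$ and two large groups near $j$. So all its marks for $i$
are $0$. Its other station is of the form $((c),j,c',c'')$ or
$((j[\rho-1]),k,j_0,c)$. In the latter case $k\neq i$, since the gadget for $i$
through $y$ was omitted. By (\ref{eq:long}) and the choice of $i_0$, neither station
of the gadget has a positive term. Hence $\Phi=0$ on its hubs and $\Phi=1$ on its
brokers.
\end{proof}

\begin{lemma}\label{lem:nash}
The strategies form a strict Nash equilibrium.
\end{lemma}

\begin{proof}
Let a player $u$ change its set from $W$ to $W'\neq W$. We may assume that the graph
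stays connected, so a portal keeps all its leaves. Let $\lambda'_u$ be the new level
of $u$, and put
\[
  \Delta=\alpha^*(|W'|-|W|)+\mu(\lambda'_u-\lambda_u),\qquad
  b=|W\setminus W'|+|W'\setminus W|\geq1.
\]
The distance from $u$ to a leaf changes exactly as the distance to its portal,
except for a discrepancy of at most two at each newly bought leaf. The distances to
non-leaves decrease by $O(\rho n_0)$ in total, by Lemma~\ref{lem:routes}. By the
choice of $N$, the cost of $u$ therefore increases by at least
$\frac{NM}{729}(\Delta-O(\gamma b))$. As $\gamma$ is small compared to
$\varepsilon$, it suffices to prove
\begin{equation}\label{eq:goal}
  \Delta\geq\frac{\varepsilon}{2}\,b-O(\gamma b).
\end{equation}
A new shortest path from $u$ uses only old edges after its first step. So
$\lambda'_u(i)\geq1+\min_z\lambda_z(i)$ whenever $u\neq p_i$, where $z$ runs over
all neighbors of $u$ after the change. In the three cases below, we use Lemmas
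\ref{lem:routes} and \ref{lem:potential}(a) to replace levels by marks. This is done
for $O(b)$ vertices, and we suppress the resulting error $O(\gamma b)$, as well as
the errors of Lemma~\ref{lem:random}.

\emph{Case 1: $u$ is a broker.} Let $u^-$ be the broker that buys an edge to $u$,
and let $u^+$ be the third broker of the gadget. The set $W$ consists of $u^+$ and
nine hubs, and the only incoming edge of $u$ comes from $u^-$. Put
\[
  \theta=\max\{g_{u^-},\,\varepsilon g_{u^+}\},\qquad
  \mathrm{val}(z)=\mu\bigl((g_z-\theta)^+\bigr).
\]
Outside a set of measure $O(\gamma)$, at most one of the $27$ hubs of the gadget has
a positive mark. The hubs of $u$ are at distance one from $u$, and the others are
within distance two. Hence, up to the suppressed errors,
\begin{align*}
  \lambda_u&\leq1-\max_{z\in W\cup\{u^-\}}g_z
     =1-\theta-\sum_{z\in W}(g_z-\theta)^+,\\
  \lambda'_u&\geq1-\max_{z\in W'\cup\{u^-\}}g_z
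     \geq1-\theta-\sum_{z\in W'}(g_z-\theta)^+.
\end{align*}
Subtracting gives
\[
  \Delta\geq\sum_{z\in W\setminus W'}(\mathrm{val}(z)-\alpha^*)
           +\sum_{z\in W'\setminus W}(\alpha^*-\mathrm{val}(z)).
\]
The hubs in $W$ have value $28$, and $u^+$ has value $(1-\varepsilon)P=28$. By
Lemma~\ref{lem:random}, every other vertex $z\neq u$ has value at most
$28-\varepsilon$:
\begin{itemize}
\item If $z$ is a hub of $u^-$ or $u^+$, then $\theta\geq\varepsilon$ on the set
  $\{g_z=2\}$, which has measure at least $1$.
\item A hub outside the gadget has value at most $28-\kappa$, by part (c) applied
  to $u^-$.
\item A broker of another gadget has a hub outside the gadget of $u$, because its
  hubs determine its three lines. Its value is thus at most
  $P-\kappa<28-\varepsilon$.
\item A portal has value at most $27$. The leaves and $u^-$ have value $0$.
\end{itemize}
Since $\alpha^*=28-\varepsilon/2$, we obtain (\ref{eq:goal}).

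\emph{Case 2: $u$ is not a broker, and $W\subset W'$.} We have
$\lambda_u-\lambda'_u\leq\sum_{z\in W'\setminus W}(\lambda_u-1-\lambda_z)^+$. If
$u$ is a hub or a portal, the contribution of $z$ to $\mu$ is at most
$\mu((g_z-1)^+)\leq5$. If $u$ is a leaf of a portal $p$, it is at most
$\mu((g_z-g_p)^+)$. By Lemma~\ref{lem:random}, this is at most $P-\kappa$ if $z$ is a
hub or a broker, and at most $27$ otherwise. Every contribution is at most
$28-\varepsilon$, and (\ref{eq:goal}) follows.

\emph{Case 3: $u$ is a gate and drops the edge to its portal.} The old level of $u$
on $Q_u$ is at most $0$. If $W'$ is empty, then by Lemma~\ref{lem:potential}(c) the
new level on $Q_u$ is at least $2$, and no level decreases. So
$\Delta\geq32-\alpha^*\geq4$.

If $W'$ is non-empty, the new level on $Q_u$ is at least $1-\sum_{z\in W'}g_z$.
Outside $Q_u$, each $z\in W'$ saves at most $5$, as in Case 2. By
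Lemma~\ref{lem:random}(d),
\[
  \Delta\geq\alpha^*(|W'|-1)+16-(6+5)|W'|\geq5|W'|.
\]
As $b=|W'|+1$, this proves (\ref{eq:goal}) in the last case.
\end{proof}

At least $n^2/2$ ordered pairs of vertices are leaves of distinct portals. So
$c(G)\geq\rho n^2$ by Lemma~\ref{lem:potential}(b). A star costs at most
$\alpha n+2n^2\leq3n^2$, and hence $c(G)/c(G^*)\geq\rho/3$. Given $t$, we take $\rho$
to be a small constant multiple of $t$, rounded down, and put $c_0=\alpha^*/729$.
Lemmas \ref{lem:width} and \ref{lem:nash} then give the lower bound.

\begin{theorem}\label{thm:lower}
There is a constant $1/27<c_0<1/26$ such that, for every sufficiently large $t$,
there is a strict equilibrium $G$ with $n=2^{O(t)}$ players, edge price
$\alpha=c_0n$, treewidth at most $t$, and $c(G)=\Omega(t)\cdot c(G^*)$.
\end{theorem}

For $t=h-2$, these equilibria have no $K_h$ minor. Together with
Theorem~\ref{thm:upper}, we obtain our main result.

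\begin{theorem}
Over all $n$ and $\alpha$, the supremum of $c(G)/c(G^*)$ is $\Theta(t)$ for
equilibria of treewidth at most $t$, where $t\geq1$. It is $\Omega(h)$ and $O(h^2)$
for equilibria without a $K_h$ minor, where $h\geq3$.
\end{theorem}

\end{document}
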